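# The Expressive Power of Submodular Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

What does a neural network gain when its layers can minimize submodular functions? Could one such layer replace a deep network, or the other optimization layers in use? We show that the answer depends sharply on whether any error is allowed. A single graph-cut layer with $\mathrm{poly}(s,\log(1/\varepsilon))$ vertices approximates, uniformly within $\varepsilon$, every ReLU network described by $s$ bits, whatever its depth. For exact computation with $d$ inputs and $L$ layers, the worst-case width is $s^{\Theta(d/L)}$. For shortest paths on $k$ vertices it is $k^{\Theta((\log k)/L)}$, and we also prove lower bounds for assignment and for quadratic programs. The lower bounds are unconditional. They allow arbitrary submodular functions, and arbitrary differentiable maps between the layers.

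## 1 Introduction

Optimization problems are now routinely used as components of neural networks. Djolonga and Krause [1] showed how to do this for submodular minimization: the layer outputs the *min-norm point*, which depends continuously on the parameters and reveals the discrete minimizer when thresholded. Layers of this kind are used for structured attention [4], sorting and ranking [5], and computer vision [6].

Much less is known about what these layers can express than about how to differentiate them. As a concrete example, take a network with one hidden layer, place a graph $(V,E)$ on its hidden units, and apply the graph-cut layer of [1] before the activation:

$$\mathbf x\mapsto \mathbf c^T\max\{\mathbf 0,\mathbf y(U\mathbf x+\mathbf b)\},\qquad \mathbf y(\mathbf v)=\arg\min_{\mathbf y}\ \tfrac12\|\mathbf y-\mathbf v\|_2^2+\sum_{\{i,j\}\in E}|y_i-y_j|.\tag{1}$$

Without edges, this is an ordinary shallow network. The edges appear to add little, since the Jacobian of $\mathbf y$ only averages coordinates within blocks. Nevertheless, we will see that (1) efficiently approximates every deep network.

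This raises two further questions. Is there any reason to stack submodular layers? And do we need separate layers for quadratic programs [7] or dynamic programs [8], or are these submodular layers in disguise? We answer both by studying exact computation. The table lists the widths we obtain.

| Target | Error $\varepsilon$, one layer | Exact, $L$ layers |
|---|---|---|
| ReLU networks with $d$ inputs and $s$ bits | polynomial | $s^{\Theta(d/L)}$ |
| Shortest paths on $k$ vertices | polynomial | $k^{\Theta((\log k)/L)}$ |
| $k\times k$ assignment | polynomial | $k^{\Omega((\log k)/L)}$ |
| Non-negative least squares in $d$ variables | polynomial | $2^{\Omega(d/L)}$ |

Here "polynomial" refers to the description length of the target and to $\log(1/\varepsilon)$. The first exact bound is a worst case, for $s\ge d^8$ and $L\le d/2$. The second is for $L\le\log k$.

**Related work.** Amos and Kolter [7] separate quadratic programming layers from networks with one hidden layer, and Jin et al. [9] prove universal approximation for solution maps of general convex programs. For ReLU networks, two hidden layers can represent any deeper network exactly [11], but reducing the depth can cost exponentially many units even approximately [10]. Hertrich and Sering [12] compute maximum flows by ReLU networks of polynomial size, which is the opposite direction to ours. Hertrich and Loho [13] relate networks to differences of linear programs. A recent preprint [14] turns optimization algorithms, including one for weighted matching, into exact networks of polynomial size. Our Theorem 2 also passes from Boolean to exact real computation, but its point is the number of layers.

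Our constructions use several known ideas. Simulating circuits with geometrically decreasing capacities goes back to Goldschlager, Shaw and Staples [15], and the reduction of closure problems to cuts is due to Picard [16]. Medians over shifted grids appear in [17, 18]. The decomposition behind Theorem 2 is a continuous relative of that of Frank and Tardos [19].

For plain ReLU networks, a $k^{\Omega((\log k)/L)}$ bound for shortest paths follows by counting linear pieces along a line [20, 21]. That argument fails here, because one graph-cut layer can already have exponentially many pieces. We instead remove layers one at a time, a strategy also used for ReLU networks [22]. Our starting point is the observation in [1, §5] that the derivatives of the min-norm point are governed by its lattice of tight sets. The use of short cycles in §6 was suggested by the isolation argument of [23].

**Contributions.** We develop a calculus for differences of minimum cuts (§3) and use it to simulate deep networks, both approximately and exactly (§4). In §5 we give a lower-bound method for networks of arbitrary submodular layers. In §6 we apply it to show that our exact simulation is optimal up to a constant in the exponent, and that constantly many submodular layers of polynomial width cannot compute shortest paths, assignments or quadratic programs exactly. All proofs are in the appendix.

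## 2 Background on Submodular Layers

A function $F\colon2^V\to\mathbb R$ with $F(\emptyset)=0$ is submodular if the *defect*
$$F(A)+F(A')-F(A\cup A')-F(A\cap A')$$
is non-negative for all $A,A'\subseteq V$. Write $y(A)=\sum_{i\in A}y_i$. The min-norm point is the vector $\mathbf y$ of least Euclidean norm with $y(A)\le F(A)$ for all $A$ and $y(V)=F(V)$. A set is *tight* if $y(A)=F(A)$. If $F(A)$ is $v(A)$ plus the number of edges cut by $A$, the min-norm point is the vector $\mathbf y(\mathbf v)$ in (1).

We call a map *piecewise linear* if it is continuous and selects its value from finitely many affine maps. We use the following standard facts.

**Lemma 1** ([2, 3]; see [24] for (c)).

(a) *The tight sets are closed under union and intersection, and include all level sets $\{i\mid y_i\le\gamma\}$.*

(b) *We have $\min_AF(A)=\sum_i\min\{y_i,0\}=F(V)-\sum_iy_i^+$, where $y_i^+=\max\{y_i,0\}$.*

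(c) *The map $F\mapsto\mathbf y$ is piecewise linear, and hence Lipschitz, on the cone of submodular functions.*

**Definition 1.** A *submodular network* of widths $n_1,\dots,n_L$ takes an input $\mathbf h_0=\mathbf x\in[-1,1]^d$. Layer $\ell$ has a set function on $n_\ell$ elements whose values are differentiable functions of $(\mathbf h_0,\dots,\mathbf h_{\ell-1})$. This function must be submodular at the arguments that occur. The layer outputs $\mathbf h_\ell=(\mathbf y,\mathbf y^+)$, where $\mathbf y$ is the min-norm point. The network outputs a differentiable function of $(\mathbf h_0,\dots,\mathbf h_L)$.

It is a *graph-cut network* if each set function is the cut function of a fixed unweighted graph plus affine scores $v_i$, and the output map is affine.

Our upper bounds use graph-cut networks, and our lower bounds hold for all submodular networks. The latter include ReLU layers, which are the modular case. They also include smooth modules of any size at no cost.

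Throughout, $|\cdot|$ applied to a vector is the maximum norm. An *$s$-bit ReLU network* has one output, rational weights, arbitrary depth, and a binary description of length at most $s$, where $s\ge\max\{d,2\}$.

## 3 Differences of Minimum Cuts

We begin with the optimal value of a cut problem, which is easier to manipulate than its min-norm point. A vertex set $A$ in an acyclic digraph is *closed* if no arc leaves it.

**Definition 2.** A *closure function* has the form $\kappa(\mathbf u)=\min_{A\text{ closed}}\sum_{i\in A}c_i(\mathbf u)$, with affine costs $c_i$. For a scalar function $f$, let $\sigma(f)$ be the least total number of vertices in a representation $f=\kappa_1-\kappa_2+\text{affine}$. For a map with coordinates $f_j$, let $\mathrm{size}(f)=\sum_j(1+\sigma(f_j))$.

**Lemma 2.** *On any bounded set, a map $f$ is computed by one graph-cut layer of width at most $\mathrm{size}(f)$ with an affine output map.*

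The useful property of these differences is that they can be composed, even when the outer map is not monotone.

**Lemma 3.** *For real $\alpha,\beta$ we have $\sigma(\alpha f+\beta g)\le\sigma(f)+\sigma(g)$. The minimum and the maximum of $k$ affine functions have $\sigma\le k-1$. Moreover,*
$$\mathrm{size}(g\circ f)\le2\,\mathrm{size}(g)\,\mathrm{size}(f).$$

As an example, let $\mathrm{sp}_k$ be the length of a shortest path from $1$ to $k$ in the digraph with arcs $(i,j)$ for $i<j$, as a function of the arc lengths. It is obtained by $\lceil\log_2k\rceil$ min-plus matrix squarings, each of size $O(k^3)$. Dividing these into $L$ groups gives the following.

**Corollary 1.** *A graph-cut network with $L$ layers of width $k^{O(\lceil(\log k)/L\rceil)}$ computes $\mathrm{sp}_k$ exactly.*

## 4 Simulating Deep Networks

Applying Lemma 3 once per ReLU layer would cost exponentially in the depth. Instead, we let a cut evaluate a whole Boolean circuit on a rounded copy of the input. The circuit then selects a linear function to apply to the unrounded data.

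We use homogeneous coordinates $\mathbf x=(x_0,\dots,x_d)$ in the cone $\mathcal K=\{\mathbf x\mid |x_i|\le x_0\text{ for all }i\}$. Let $\theta$ be a power of $1/2$. A *grid point* is an element $\mathbf z$ of $\{1\}\times(\theta\mathbb Z\cap[-2,2))^d$. It is *near* $\mathbf x$ if $|\mathbf z-\mathbf x/x_0|\le\theta$.

**Lemma 4** (Lookup). *Let a Boolean circuit with $S$ gates, counting inputs and outputs, map grid points $\mathbf z$ to integer vectors $\varphi(\mathbf z)$ written in binary. There is a function $\Lambda(\mathbf x,\mathbf u)$ of size $\mathrm{poly}(S)$, with $\Lambda(\mathbf 0,\mathbf 0)=0$, such that for $\mathbf x\in\mathcal K\setminus\{\mathbf 0\}$ and $|\mathbf u|\le2x_0$,*
$$\min_{\mathbf z\text{ near }\mathbf x}\varphi(\mathbf z)^T\mathbf u\ \le\ \Lambda(\mathbf x,\mathbf u)\ \le\ \max_{\mathbf z\text{ near }\mathbf x}\varphi(\mathbf z)^T\mathbf u.$$

In particular, a lookup is exact whenever all nearby grid points give the same value.

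**Theorem 1.** *For every $s$-bit ReLU network $f$ and $0<\varepsilon<1/2$, some model $g$ of the form (1), with $\mathrm{poly}(s,\log(1/\varepsilon))$ vertices, satisfies $|g-f|\le\varepsilon$ on $[-1,1]^d$. Moreover, $g(\mathbf x)=f(\mathbf x)$ whenever $f$ is affine on the $\varepsilon$-ball around $\mathbf x$.*

*The error bound also holds for every $2^s$-Lipschitz function of $d\le s$ variables that can be evaluated to $p$ bits in time $\mathrm{poly}(s,p)$.*

The last sentence gives the remaining approximation entries of the table.

**Pixel grids.** If fixed edge weights are allowed, the graph can be a pixel grid with eight neighbours per pixel. Indeed, the $n\times(n+1)$ grid contains $n$ disjoint, pairwise adjacent paths: the trajectories of odd-even transposition sort on a reversed list. Represent each vertex by one path with very heavy edges, represent each edge by one contact of weight one, and set the other weights to zero. This preserves the minimum values, which are all that Lemma 2 uses.

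Removing the error is harder, because a real input can lie arbitrarily close to many boundaries at unrelated scales. We peel off one scale at a time and show that $d+1$ rounds suffice.

**Theorem 2.** *For every $L\ge1$, every $s$-bit ReLU network with $d$ inputs is computed exactly on $[-1,1]^d$ by a graph-cut network with $L$ layers of width $s^{O(\lceil d/L\rceil)}$.*

Thus the number of layers needed for polynomial width is bounded in terms of the input dimension alone, whatever the depth of the original network.

## 5 Analysis

We now turn to lower bounds. For piecewise linear targets, the differentiable maps can be removed at once.

**Lemma 5.** *If a submodular network computes a piecewise linear $f$ near $\mathbf 0$, then so does a network of the same widths in which all the differentiable maps are affine.*

We assume this form from now on, and work inside the neighbourhood where it is valid.

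### 5.1 How does a layer lose its kinks?

Fix a subspace $\Sigma\subseteq\mathbb R^d$ of directions. On a first reading one may take $\Sigma=\mathbb R^d$. A scalar function $h$ is *$\Sigma$-affine* on an open set if there is one vector $\nabla h\in\Sigma$ such that $h(\mathbf x+\mathbf u)=h(\mathbf x)+\nabla h^T\mathbf u$ whenever $\mathbf u\in\Sigma$ and both points lie in the set. Maps are treated coordinatewise.

Consider a layer whose set function $F_{\mathbf x}$, viewed as a function of the network input, is $\Sigma$-affine near $\mathbf x$. To account for the activation, add a dummy element that does not affect $F$. Its coordinate in $\mathbf y$ is zero.

Call two elements equivalent if no tight set at $\mathbf x$ separates them, and call the equivalence classes *atoms*. By Lemma 1(a), $\mathbf y$ is constant on each atom.

**Lemma 6.** *Every atom is a difference of two nested tight sets. There are unique vectors $\mathbf m_C\in\Sigma$, one for each atom $C$, such that $\nabla F(A)=\sum_{C\subseteq A}\mathbf m_C$ for all tight $A$.*

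**Definition 3.** A *live tie* is a pair of atoms $\{C,C'\}$ on which $\mathbf y$ takes the same value and for which
$$\mathbf g_{C,C'}=|C'|\,\mathbf m_C-|C|\,\mathbf m_{C'}\ne\mathbf 0 .$$
We call $\mathbf g_{C,C'}$, defined up to sign, the *vector* of the tie.

The next lemma is the structural fact behind all our lower bounds.

**Lemma 7.** *There is a ball $U$ around $\mathbf x$ with the following properties.*

(a) *At any $\mathbf x'\in U$, the vector of each live tie is a signed sum of the vectors of a non-empty set of live ties at $\mathbf x$. Different ties at $\mathbf x'$ use disjoint sets.*

(b) *If there is no live tie at $\mathbf x$, then $\mathbf y$ and $\mathbf y^+$ are $\Sigma$-affine on $U$.*

(c) *For each subspace $\Sigma_0\subseteq\Sigma$, there are points of $\mathbf x+\Sigma_0$ arbitrarily close to $\mathbf x$ at which all live tie vectors are orthogonal to $\Sigma_0$.*

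So a layer can create a tie with a new direction, but only by using up at least two old ties. If we repeatedly move in directions that the layer has not anticipated, its supply of ties shrinks geometrically.

### 5.2 From ties to widths

We need a way of moving that preserves a kink of the target.

**Definition 4.** A *cell* is a set $Z\subseteq\mathbb R^d$ with a subspace $\Sigma_Z\subseteq\Sigma$, such that every point of $Z$ stays in $Z$ under sufficiently small displacements in $\Sigma_Z$. It is *singular* if $f$ is not $\Sigma$-affine near any of its points. Cells $Z_0,\dots,Z_R$ form a *flag* if $\mathbf 0\in\overline{Z_0}$ and $Z_t\subseteq\overline{Z_{t+1}}$ for all $t<R$.

**Theorem 3.** *Let $f$ be piecewise linear. Let $Z_0,\dots,Z_R$ be a random flag, generated step by step on a finite probability space, such that*

(a) *for every $t<R$ and every non-zero $\mathbf g\in\Sigma$, given the history up to step $t$, the probability that $\mathbf g\perp\Sigma_{Z_{t+1}}$ is at most $1/2$, and*

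(b) *$Z_R$ is singular with probability at least $1/2$.*

*Then every submodular network that computes $f$ near $\mathbf 0$ satisfies*
$$\prod_{\ell=1}^L(n_\ell+1)^2\ge(4/3)^R.$$

## 6 Lower Bounds

**Quadratic programs.** Non-negative least squares is among the simplest instances of the layer in [7].

**Theorem 4.** *Let $Q\in\mathbb R^{d\times d}$ be positive definite with all square submatrices non-singular. Every submodular network that computes $\mathbf x\mapsto\arg\min_{\mathbf z\ge\mathbf 0}\frac12\mathbf z^TQ\mathbf z-\mathbf x^T\mathbf z$ satisfies $\prod_\ell(n_\ell+1)\ge(4/3)^{(d-1)/2}$.*

The hypothesis holds for almost every positive definite matrix, including matrices arbitrarily close to the identity.

**Paths and assignments.** Here the flag comes from a random graph that is slowly thinned towards its critical density.

**Theorem 5.** *Every submodular network that computes $\mathrm{sp}_k$, or the optimal value of the $k\times k$ assignment problem, satisfies $\prod_\ell(n_\ell+1)\ge k^{\Omega(\log k)}$.*

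For shortest paths this matches Corollary 1. In particular, neither problem is a difference of two submodular minimization problems on polynomially many elements, under any differentiable parametrization.

**Deep networks.** A ReLU network can offer exponentially many directions at each step. This forces the layer to spend many old ties on each new one.

**Theorem 6.** *For every $d\ge2$ and every $s\ge d^8$ larger than an absolute constant, there is an $s$-bit ReLU network with $d$ inputs such that every submodular network computing it with $L$ layers of width at most $n$ satisfies*
$$n+1\ge s^{(d/L-1)/9}.$$

With Theorem 2, this shows that $\Theta(d)$ submodular layers are necessary and sufficient for exact simulation at polynomial width. It also shows that, in the worst case, arbitrary submodular functions improve on unweighted graph cuts by at most a constant factor in the exponent.

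## 7 Conclusion

One graph-cut layer has the approximation power of arbitrarily deep networks. Exact computation obeys a trade-off between width and depth, which we have determined for ReLU networks and for shortest paths.

These results concern representation only. The linear maps in our constructions have polynomially many bits but can be exponentially large, and we make no claim that gradient descent finds them. We have not matched the lower bound for assignment, and our constructions do not cover the four-neighbour grid used in the experiments of [1].

## A Proofs of the Upper Bounds

*Proof of Lemma 2.* Consider one closure function. Choose $M$ larger than $\sum_i|c_i|$ throughout the bounded set, and let
$$F(A)=c(A)/M+2\cdot\#\{\text{arcs leaving }A\}.$$
Every set that is not closed has $F(A)>0=F(\emptyset)$, so $\kappa=M\min F$. Twice the number of arcs leaving $A$ equals the number of cut edges in the underlying graph plus $\sum_{i\in A}(\mathrm{outdeg}(i)-\mathrm{indeg}(i))$. Thus $F$ is an unweighted cut function plus affine scores. By Lemma 1(b), $\kappa$ is an affine function of the input and $\mathbf y^+$. Take the disjoint union of these graphs over all closure functions in the representation of $f$. □

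*Proof of Lemma 3.* Closure functions are closed under non-negative scaling, and under sums by disjoint union. This gives the first claim. Next, $\min_ju_j-u_1$ is the minimum over prefixes, possibly empty, of the sum of the costs $u_2-u_1,\dots,u_k-u_{k-1}$. The prefixes are the closed sets of a directed path. Maxima follow by negation.

For composition, put $M=\mathrm{size}(f)-1$, and let $\kappa$ be a closure function on $m$ vertices. Write each cost as $c_i\circ f=a_i+p_i-q_i$, where $a_i$ is affine and $p_i,q_i$ are closure functions on digraphs $P_i,Q_i$ with at most $M$ vertices together. Then
$$\kappa\circ f=\min_{A\text{ closed}}\Big[\sum_{i\in A}(a_i+p_i)+\sum_{i\notin A}q_i\Big]-\sum_iq_i.\tag{2}$$
Add separate copies of all $P_i,Q_i$ to the digraph of $\kappa$. Draw arcs from every vertex of $P_i$ to $i$, and from $i$ to every vertex of $Q_i$. Give $i$ the cost $a_i$ minus the total cost of $Q_i$.

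If $i$ is selected, all of $Q_i$ is selected and $P_i$ is free, so the best contribution is $a_i+p_i$. Otherwise nothing in $P_i$ is selected and $Q_i$ is free, so the best contribution is $q_i$. Hence the minimum in (2) is a closure function, and $\sigma(\kappa\circ f)\le m+2mM$.

For a coordinate $g_j$ with $\sigma(g_j)=m$, its affine part costs at most $M$ more. Thus $1+\sigma(g_j\circ f)\le1+m+(2m+1)M\le2(m+1)(M+1)$. Sum over $j$. □

*Proof of Lemma 4.* Let $\xi_i=x_i/x_0$. For $j=0,\dots,2d$, add $j\theta/(2d+1)$ to each of $\xi_1,\dots,\xi_d$ and round down to $\theta\mathbb Z$. This gives a grid point $\mathbf z^j$ near $\mathbf x$. Call $j$ *good* if every shifted coordinate is at distance at least $\theta/(4d+2)$ from $\theta\mathbb Z$. Each coordinate spoils at most one $j$, so at least $d+1$ indices are good.

Fix $j$. If $\xi'_i$ is a shifted coordinate, the binary digits of $t=(\xi'_i+2)/4$ are obtained by thresholding $t-\sum_{l'<l}2^{-l'}b_{l'}-2^{-l}$ at zero. The first $\log_2(4/\theta)$ digits determine $z^j_i$. Boolean gates are also threshold gates. So $\varphi(\mathbf z^j)$ is computed by $m=\mathrm{poly}(S)$ gates of the form
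$$b_k=\mathbb 1\Big[\lambda_k(\boldsymbol\xi)+\sum_{i<k}a_{ki}b_i>0\Big],$$
with $\lambda_k$ affine and $|a_{ki}|\le1$. If $j$ is good, all the arguments have absolute value at least $\nu=\theta/(16d+8)$. We may assume $a_{ki}\ge0$: add for each gate a complementary gate $\bar b_i$ with the negated argument, and replace each term $ab_i$ with $a<0$ by $a+|a|\bar b_i$.

Let $\mathbf b^*$ be the correct gate values. Expanding the output in binary gives $\varphi(\mathbf z^j)^T\mathbf u=O(\mathbf b^*)$, where $O(\mathbf b)=\sum_kb_ko_k(\mathbf u)$ for linear functions $o_k$. These satisfy $\sum_k|o_k(\mathbf u)|\le Bx_0$ with $\log B=\mathrm{poly}(S)$. Put $\eta=\nu/4$ and $\epsilon=\eta^m\nu/(3B)$, and define on $\{0,1\}^m$
$$E(\mathbf b)=-x_0\sum_k\eta^kb_k\Big(\lambda_k(\boldsymbol\xi)+\sum_{i<k}a_{ki}b_i\Big).$$

Suppose $j$ is good and $\mathbf b$ first differs from $\mathbf b^*$ at $k$. Flipping $b_k$ lowers the $k$th term of $E$ by at least $x_0\eta^k\nu$. It changes the later terms by at most $x_0\eta^{k+1}/(1-\eta)\le x_0\eta^k\nu/3$, and changes $\epsilon O$ by at most $x_0\eta^k\nu/3$. So $\mathbf b^*$ minimizes both $E$ and $E+\epsilon O$, and
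$$\Lambda_j:=\big(\min(E+\epsilon O)-\min E\big)/\epsilon=\varphi(\mathbf z^j)^T\mathbf u.$$

All coefficients are linear in $(\mathbf x,\mathbf u)$. For $x_0\ge0$ both minima are given by closure functions: use one vertex per gate, and represent each product $b_ib_k$ by a vertex of cost $-x_0\eta^ka_{ki}\le0$ with arcs to $i$ and $k$.

Let $\Lambda$ be the median of $\Lambda_0,\dots,\Lambda_{2d}$. It lies between the smallest and the largest good value. The sum of the $r$ largest values is $\min_j\big(r\Lambda_j+\sum_i(\Lambda_i-\Lambda_j)^+\big)$, and the median is the difference of these sums for $r=d+1$ and $r=d$. So $\Lambda$ has polynomial size by Lemma 3. It vanishes at the origin because all costs are linear. □

*Proof of Theorem 1.* Multiply $f$ by the product of the denominators of its weights. This factor can be undone at the output. All affine pieces now have integer coefficients of $O(s)$ bits.

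Let $\varphi(\mathbf z)$ be the coefficient vector of the piece at $(z_1+\delta,\dots,z_d+\delta^d)$ for infinitesimal $\delta>0$. It is computable in polynomial time by lexicographic comparisons. This piece agrees with $f$ on an open set whose closure contains $(z_1,\dots,z_d)$.

Apply Lemma 4 with $x_0=1$ and $\mathbf u=\mathbf x$. Every nearby piece differs from $f$ at the input by at most $2^{O(s)}\theta$, which is below $\varepsilon$ for a suitable $\theta<\varepsilon$ with $\log(1/\theta)=O(s+\log(1/\varepsilon))$. If $f$ is affine on the $\varepsilon$-ball, all nearby pieces coincide with it there. Now apply Lemma 2. Its affine term $a$ equals $a^+-(-a)^+$, so two isolated vertices bring the model to the form (1).

For the last claim, let $\theta\varphi(\mathbf z)$ approximate the value of $f$ at the point of the cube closest to $\mathbf z$, and take $u=\theta x_0$. □

*Proof of Theorem 2.* Scale $f$ as above, and replace each bias $b$ by $bx_0$. Put $D=d+1$. There is an integer $N=2^{O(s)}$ such that, under any activation pattern, every pre-activation is a multiple of some $\mathbf a^T\mathbf x$ with $\mathbf a\in\mathbb Z^D$ and $|\mathbf a|\le N$.

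Write $\mathbf x'\preceq\mathbf x$ if, for every such $\mathbf a$, the number $\mathbf a^T\mathbf x'$ is zero or has the sign of $\mathbf a^T\mathbf x$. Let $\varphi_{\mathbf x}$ be the integer vector that gives the output under the activation pattern of $\mathbf x$. By induction over the neurons,
$$f(\mathbf x')=\varphi_{\mathbf x}^T\mathbf x'\quad\text{whenever }\mathbf x'\preceq\mathbf x.\tag{3}$$
Also, $\mathbf x'\preceq\mathbf x\in\mathcal K$ implies $\mathbf x'\in\mathcal K$.

We build $D$ stages. Each splits its input as $\mathbf x=\mathbf p+\mathbf x'$ with $\mathbf p,\mathbf x'\preceq\mathbf x$, adds $f(\mathbf p)$ to a running sum, and passes on $\mathbf x'$. By (3), $f(\mathbf x)=f(\mathbf p)+f(\mathbf x')$. The last stage will pass on $\mathbf 0$.

*Projections and constants.* Put $N_k=4^{D(D-k)}N$. Let $W$ be a subspace spanned by integer vectors of norm at most $N_0$. From such a spanning set we can compute in polynomial time an *integer* projection $P_W$ onto $W^\perp$, not necessarily orthogonal, that depends only on $W$. To do so, form the reduced echelon basis, clear denominators to get a matrix $A$, find a unimodular $T$ with $AT=[H\ \ 0]$ in Hermite normal form [26], and set $P_W=T\,\mathrm{diag}(0,I)\,T^{-1}$.

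Choose a power of two $\Gamma\ge4^{D+2}DN_0$, with $\log\Gamma=\mathrm{poly}(s)$, such that
$$|P_W\mathbf v|\le\Gamma|\mathbf v|,\qquad|\mathbf v-P_W\mathbf v|\le\Gamma\max_i|\mathbf a_i^T\mathbf v|\tag{4}$$
for all such $W$, all $\mathbf v$, and every integer basis $(\mathbf a_i)$ of $W$ with $|\mathbf a_i|\le N_0$. An empty maximum is zero. The second bound is possible by Cramer's rule: some $\mathbf v'$ with $\mathbf v-\mathbf v'\in W^\perp$ has $|\mathbf v'|\le D!\,N_0^D\max_i|\mathbf a_i^T\mathbf v|$, and $(I-P_W)\mathbf v=(I-P_W)\mathbf v'$. We will often use that $|\mathbf a^T\mathbf v|\le\Gamma|\mathbf v|/16$ when $|\mathbf a|\le N_0$.

*The invariant.* Put $\delta_k=\Gamma^{-1-5k}$ and
$$W_k(\mathbf x)=\mathrm{span}\{\mathbf a\in\mathbb Z^D\mid|\mathbf a|\le N_k,\ |\mathbf a^T\mathbf x|<\delta_kx_0\}.$$
Call $\mathbf x\in\mathcal K$ *$k$-generic* if $\mathbf x=\mathbf 0$ or $\dim W_k(\mathbf x)<D-k$. By (4) with $W=\mathbb R^D$, every point of $\mathcal K$ is $0$-generic. Only $\mathbf 0$ is $D$-generic.

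Stage $k$ will turn a $(k-1)$-generic $\mathbf x$ into a $k$-generic $\mathbf x'$. In this stage, write $\delta=\delta_{k-1}$ and $\tau=\delta/\Gamma^3$, and use the grid spacing $\theta=\tau/\Gamma$. Note that $\delta_k=\tau/\Gamma^2$.

*Two tests.* Given a grid point $\mathbf z$ and parameters $(M,t)$, compute an LLL-reduced basis of the lattice $\{(\mathbf a,M\mathbf a^T\mathbf z/t)\mid\mathbf a\in\mathbb Z^D\}$. *Accept* if its first $D-k$ vectors satisfy $|\mathbf a|\le2^DM$ and $|\mathbf a^T\mathbf z|\le2^Dt$. In that case, return $P_W$ for the span $W$ of these $\mathbf a$.

The first $r$ reduced vectors have Euclidean length at most $2^{(D-1)/2}$ times the longest of any $r$ independent lattice vectors [25, Prop. 1.12]. So the test accepts whenever there are $D-k$ independent integer vectors with $|\mathbf a|\le M$ and $|\mathbf a^T\mathbf z|\le t$. The *strict* test uses the parameters $(N_k,\tau)$, and the *lenient* test uses $(2^DN_k,2^{D+1}\tau)$. Both run in polynomial time.

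*The stage.* All lookups below have first argument $\mathbf x$, and vectors are looked up coordinatewise.

1. For each coordinate $i$ and each sign, look up $\pm(\mathbf x-P\mathbf x)_i$ if the strict test at $\mathbf z$ returns $P$, and $x_0$ if it rejects. Let $\rho$ be the largest of the $2D$ results.
2. Set $\alpha=\min\{x_0,\rho/\tau\}$ and $\beta=x_0-\alpha$.
3. Look up $\alpha\mathbf z$ and $\beta\mathbf z$, obtaining $\mathbf v_\alpha$ and $\mathbf v_\beta$. Let $\mathbf w$ be $\mathbf x-\mathbf v_\alpha$ clipped to the box of radius $\theta\beta$ around $\mathbf v_\beta$.
4. Look up $P\mathbf w$ and $\varphi_{P\mathbf z}^TP\mathbf w$ if the lenient test at $\mathbf z$ returns $P$, and zero if it rejects. Call the first result $\mathbf p$, add the second to the running sum, and set $\mathbf x'=\mathbf x-\mathbf p$.

If $\mathbf x=\mathbf 0$, all these quantities vanish. Otherwise put $\boldsymbol\xi=\mathbf x/x_0$. We will see that $\rho\ge0$, so $\alpha,\beta\in[0,x_0]$. The point $\beta\boldsymbol\xi$ lies in the box of step 3 and is within $\theta\alpha$ of $\mathbf x-\mathbf v_\alpha$. Hence
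$$|\mathbf w-\beta\boldsymbol\xi|\le\min\{\theta\alpha,\,2\theta\beta\}.\tag{5}$$
In particular $|\mathbf w|\le2x_0$, as Lemma 4 requires. Note also that $|\mathbf a^T(\mathbf z-\boldsymbol\xi)|\le\tau/16$ for $\mathbf z$ near $\mathbf x$ and $|\mathbf a|\le N_0$.

*Case 1: the strict test rejects at every nearby point.* Then $\rho=x_0$, $\beta=0$ and $\mathbf w=\mathbf 0$, so the stage changes nothing. If $\mathbf x$ were not $k$-generic, there would be $D-k$ independent integer vectors with $|\mathbf a|\le N_k$ and $|\mathbf a^T\mathbf z|\le\delta_k+\tau/16\le\tau$. The strict test would then accept.

*Case 2: the strict test accepts at some nearby point.* Its vectors satisfy $|\mathbf a^T\mathbf z|\le2^{D+1}\tau$ at every nearby $\mathbf z$, so the lenient test accepts at all of them. The vectors found by either test satisfy $|\mathbf a|\le N_{k-1}$ and $|\mathbf a^T\boldsymbol\xi|\le\Gamma\tau<\delta$. They therefore lie in $W=W_{k-1}(\mathbf x)$. Since $\dim W\le D-k$, they span it. Thus every accepting test at a nearby point returns the same matrix $P=P_W$, and $\mathbf p=P\mathbf w$ exactly.

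Let $\mathbf e=\mathbf x-P\mathbf x$. By (4), $|\mathbf e|\le\Gamma^2\tau x_0\le x_0$. Step 1 therefore gives $\rho\ge|\mathbf e|$, with equality if the strict test accepts at all nearby points. Whichever term defines $\alpha$, we get $|\mathbf e|\le\Gamma^2\tau\alpha$. Using $\mathbf x'=\mathbf e+P(\mathbf x-\mathbf w)$ together with (4) and (5), and putting $\omega=3\Gamma^2\tau=3\delta/\Gamma$, we obtain
$$|\mathbf p-\beta\boldsymbol\xi|\le\omega\beta,\qquad|\mathbf x'-\alpha\boldsymbol\xi|\le\omega\alpha,\qquad|P\mathbf z-\boldsymbol\xi|\le\omega\tag{6}$$
for all nearby $\mathbf z$. Take an integer vector $\mathbf a$ with $|\mathbf a|\le N_{k-1}$.

- If $\mathbf a\in W$, then $\mathbf a^T\mathbf p=\mathbf a^TP\mathbf z=0$ and $\mathbf a^T\mathbf x'=\mathbf a^T\mathbf x$.
- If $\mathbf a\notin W$, then $|\mathbf a^T\boldsymbol\xi|\ge\delta$. By (6), after multiplication by the sign of $\mathbf a^T\mathbf x$, the numbers $\mathbf a^T\mathbf p$, $\mathbf a^T\mathbf x'$ and $\mathbf a^TP\mathbf z$ are at least $\delta\beta/2$, $\delta\alpha/2$ and $\delta/2$ respectively.

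Hence $\mathbf p,\mathbf x'\preceq\mathbf x$ and $\mathbf p\preceq P\mathbf z$. By (3), step 4 adds exactly $f(\mathbf p)$.

Suppose $\mathbf x'$ is not $k$-generic. Then $\alpha>0$, and there are $D-k$ independent integer vectors with $|\mathbf a_i|\le N_k$ and $|\mathbf a_i^T\mathbf x'|<\delta_kx'_0\le2\delta_k\alpha$. The second alternative above is impossible for them. So they form a basis of $W$, and $|\mathbf a_i^T\mathbf x|<2\delta_k\alpha$. As $2\delta_k+\tau/16\le\tau$, the strict test accepts at all nearby points, and $\rho=|\mathbf e|$. Now (4) gives
$$\alpha\le|\mathbf e|/\tau\le2\Gamma\delta_k\alpha/\tau=2\alpha/\Gamma<\alpha,$$
a contradiction.

*Size.* Each stage is a composition of constantly many maps of size $\mathrm{poly}(s)$, so it has size $s^{O(1)}$. Divide the stages into $L$ consecutive groups of at most $\lceil D/L\rceil$, and apply Lemmas 3 and 2 to each group. □

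## B Proofs of the Lower Bounds

*Proof of Lemma 5.* Replace each differentiable map by its first-order expansion at the argument it receives when $\mathbf x=\mathbf 0$. Mark the new quantities with a tilde. We show by induction that near $\mathbf 0$ each $\tilde{\mathbf h}_\ell$ is well defined, is piecewise linear, and equals $\mathbf h_\ell+o(|\mathbf x|)$. Recall that near $\mathbf 0$ a piecewise linear map is a constant plus a positively homogeneous map.

Given the claim for the earlier layers, the values $\tilde F_{\mathbf x}(A)$ of layer $\ell$ are piecewise linear and equal $F_{\mathbf x}(A)+o(|\mathbf x|)$. Let $\Delta(\mathbf x)\ge0$ be a defect of $F_{\mathbf x}$. If $\Delta(\mathbf 0)>0$, then $\tilde\Delta>0$ near $\mathbf 0$. If $\Delta(\mathbf 0)=0$, then $\tilde\Delta(\mathbf x)=\lim_{t\downarrow0}\Delta(t\mathbf x)/t\ge0$ near $\mathbf 0$. So $\tilde F_{\mathbf x}$ is submodular, and Lemma 1(c) completes the induction.

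The difference between the new output and $f$ is piecewise linear and $o(|\mathbf x|)$. It therefore vanishes near $\mathbf 0$. □

*Proof of Lemma 6.* Let $A_C$ be the smallest tight set containing the atom $C$. Each element of $A_C\setminus C$ lies in a tight set that avoids $C$. Taking the union of these sets and intersecting with $A_C$ shows that $A_C\setminus C$ is tight. This forces $\mathbf m_C=\nabla F(A_C)-\nabla F(A_C\setminus C)$.

The defect of two tight sets is zero at $\mathbf x$, since $F$ agrees with $y$ on them and on their union and intersection. It is also non-negative and $\Sigma$-affine nearby, so its gradient is zero.

Given a non-empty tight set $A$, choose an atom $C\subseteq A$ for which $A_C$ is maximal. Then $A\setminus C$ is the union of the sets $A_{C'}$ over the other atoms in $A$, so it is tight. Applying the previous paragraph to $A\setminus C$ and $A_C$ gives $\nabla F(A)=\nabla F(A\setminus C)+\mathbf m_C$. Induct on $|A|$. □

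*Proof of Lemma 7.* By continuity, choose $U$ so that $F$ is $\Sigma$-affine on it, sets that are not tight at $\mathbf x$ are nowhere tight in it, and coordinates of $\mathbf y$ that differ at $\mathbf x$ differ throughout it.

(a) Every tight set at $\mathbf x'$ is tight at $\mathbf x$. So each atom $B$ at $\mathbf x'$ is a union of atoms $C$ at $\mathbf x$, and $\mathbf m_B=\sum_{C\subseteq B}\mathbf m_C$ by Lemma 6. Consequently
$$\mathbf g_{B,B'}=\sum_{C\subseteq B}\ \sum_{C'\subseteq B'}\mathbf g_{C,C'}.$$
If $\{B,B'\}$ is a live tie, then $\mathbf y$ is constant on $B\cup B'$ at $\mathbf x'$, and hence at $\mathbf x$. So the non-zero terms on the right are vectors of live ties at $\mathbf x$, and there is at least one. Each pair $\{C,C'\}$ belongs to at most one pair $\{B,B'\}$.

(b) For $i\in C$, put $\boldsymbol\mu_i=\mathbf m_C/|C|$. As there are no live ties, $\boldsymbol\mu_i=\boldsymbol\mu_j$ whenever $y_i(\mathbf x)=y_j(\mathbf x)$. At any $\mathbf x'\in U$, write the atom containing $i$ as $B=A\setminus A'$, with $A'\subset A$ tight. Then
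$$y_i(\mathbf x')=\big(F_{\mathbf x'}(A)-F_{\mathbf x'}(A')\big)/|B|,\tag{7}$$
and the right side has gradient $\mathbf m_B/|B|=\boldsymbol\mu_i$. Along a segment in $U$ parallel to $\Sigma$, the continuous function $y_i$ thus selects from finitely many affine functions with the same slope. So it is affine with that slope.

If $y_i(\mathbf x)\ne0$, then $y_i$ keeps its sign on $U$, because it differs from the dummy coordinate. If $y_i(\mathbf x)=0$, comparison with the dummy atom gives $\boldsymbol\mu_i=\mathbf 0$. In both cases $y_i^+$ is $\Sigma$-affine.

(c) There are finitely many expressions of the form on the right of (7), and their pairwise differences are affine on $U\cap(\mathbf x+\Sigma_0)$. Choose a point of this set at which every difference that is not identically zero is non-zero. Such points are dense. A live tie $\{B,B'\}$ at this point is a zero of a difference with gradient $\mathbf g_{B,B'}/(|B||B'|)$. That difference vanishes identically, so $\mathbf g_{B,B'}\perp\Sigma_0$. □

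*Proof of Theorem 3.* The set function of the first layer is affine. If that layer has no live tie at $\mathbf x$, then by Lemma 7(b) the set function of the second layer is $\Sigma$-affine near $\mathbf x$, and so on. Call the first layer that has a live tie the *leading layer* at $\mathbf x$.

If there is no leading layer, then $f$ is $\Sigma$-affine near $\mathbf x$, and by Lemma 7(a) there is no leading layer at nearby points either. In particular, every point of a singular cell has a leading layer.

**Lemma 8.** *Let $\mathbf x\in\overline Z$ have leading layer $\ell$. There are points $\mathbf x'\in Z$ arbitrarily close to $\mathbf x$ at which the earlier layers have no live ties, and at which the live tie vectors of layer $\ell$ are orthogonal to $\Sigma_Z$ and are signed sums over disjoint non-empty sets of its live ties at $\mathbf x$.*

*Proof.* Choose a point of $Z$ inside the balls given by Lemma 7 for layers $1,\dots,\ell$. Perturb it slightly using Lemma 7(c) with $\Sigma_0=\Sigma_Z$. It remains in $Z$ and in the balls, so Lemma 7(a) applies. □

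If the leading layer $\ell$ has $T$ live ties, define
$$\Psi(\mathbf x)=T\prod_{j>\ell}(n_j+1)^2,$$
and put $\Psi(\mathbf x)=0$ if there is no leading layer. Since $T\le(n_\ell+1)^2/2$, we have $\Psi\le\frac12\prod_{j\ge\ell}(n_j+1)^2$.

Start at a point of $Z_0$ close to $\mathbf 0$, and follow the flag using Lemma 8. Once $\Psi=0$, take steps small enough to keep it zero. Consider a step at which $S$ of the $T$ current vectors are orthogonal to $\Sigma_{Z_{t+1}}$. Every new tie either comes from one of those $S$ ties alone, or uses at least two old ties. So at most $(T+S)/2$ ties remain in this layer. If none remains, $\Psi$ drops by a factor of at least two.

In either case, $\Psi$ is multiplied by at most $(1+S/T)/2$. By assumption (a), this factor has conditional expectation at most $3/4$. By assumption (b), the final value of $\Psi$ is at least $1$ with probability at least $1/2$. Hence $\frac12\le(3/4)^R\cdot\frac12\prod_j(n_j+1)^2$. □

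*Proof of Theorem 4.* The solution $\mathbf z$ is piecewise linear in $\mathbf x$. It is characterized by $\mathbf x=Q\mathbf z-\boldsymbol\lambda$ with $\mathbf z,\boldsymbol\lambda\ge\mathbf 0$ and $z_i\lambda_i=0$ for all $i$. By the hypothesis on $Q$, any $d$ of the $2d$ vectors $Q\mathbf e_i,-\mathbf e_i$ are linearly independent.

Take $\Sigma=\mathbb R^d$ and $Z_0=\{\mathbf 0\}$. At each step, choose uniformly an unused index $i$ and one of its two vectors. Let $Z_t$ consist of the strictly positive combinations of the first $t$ chosen vectors, and let $\Sigma_{Z_t}$ be their span.

A non-zero $\mathbf g$ that is orthogonal to the $t$ chosen vectors is orthogonal to at most $d-1-t$ of the $2(d-t)$ candidates. This gives assumption (a) of Theorem 3.

Let $\mathbf x\in Z_{d-1}$, and let $i$ be the unused index. Then $z_i(\mathbf x)=0$, while $z_i(\mathbf x+\tau Q\mathbf e_i)=\tau$ for $\tau>0$. Since $z_i\ge0$ everywhere, it is not affine near $\mathbf x$. Apply Theorem 3 with $R=d-1$. □

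*Proof of Theorem 5.* Let $W$ be a $k\times k$ matrix with zero diagonal. Let $f(W)$ be either the minimum assignment cost or the minimum weight of a closed walk with $k$ steps, loops included. For each edge $e=\{i,j\}$ with $i<j$, write $W_{ij}=a_e+c_e$ and $W_{ji}=a_e-c_e$. Let $\Sigma$ be the subspace $\{\mathbf a=\mathbf 0\}$, whose coordinates are the $c_e$.

*Cells.* For an edge set $H$, let $Z_H$ consist of the points for which some $\boldsymbol\pi\in\mathbb R^k$ satisfies
$$a_e=0\ \text{ and }\ c_e=\pi_j-\pi_i\quad(e\in H),\qquad\quad a_e>|c_e-\pi_j+\pi_i|\quad(e\notin H).$$
This is a cell, with the subspace $\Sigma_H$ of those $\mathbf c$ that agree on $H$ with some potential difference. If $H'\subseteq H$, then $Z_H\subseteq\overline{Z_{H'}}$, as we see by slightly increasing $a_e$ on $H\setminus H'$. Each $Z_H$ is a cone, so its closure contains $\mathbf 0$.

A vector of $\Sigma$ is orthogonal to $\Sigma_H$ exactly when it is a circulation supported on $H$. The support of a non-zero circulation contains a cycle.

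On $Z_H$ every closed walk has non-negative weight, so $f=0$. Suppose $e$ lies on a cycle of $H$. Changing $c_e$ by $\tau$ gives one orientation of this cycle the weight $-|\tau|$, so $f\le-|\tau|$ for both signs of $\tau$. Thus $Z_H$ is singular whenever $H$ contains a cycle.

*The flag.* For large $k$, put $q=\lfloor(\ln k)/8\rfloor$, $\eta_t=(1-1/q)^t$ and $p_t=(1+\eta_t)/k$. Let $R$ be the last index with $\eta_R\ge k^{-1/6}$, so that $R=\Theta(\log^2k)$. Draw $G_0$ from $G(k,p_0)$. Obtain $G_{t+1}$ from $G_t$ by deleting each edge independently with probability
$$1-p_{t+1}/p_t\ge\eta_t/(2q).$$
Then $G_t$ is distributed as $G(k,p_t)$.

At step $t$, mark the lexicographically first edge of every cycle of $G_t$ of length at most $2q/\eta_t$. Let $H_t$ be $G_t$ without all edges marked so far. These sets decrease, so the cells $Z_{H_t}$ form a flag. Every cycle of $H_t$ is longer than $2q/\eta_t$, so it survives the next step with probability at most $1/e$. This gives assumption (a).

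The expected number of edges marked at step $t$ is at most
$$\sum_{3\le j\le\min\{k,\,2q/\eta_t\}}\frac{(1+\eta_t)^j}{2j}\le e^{2q}\ln k\le k^{1/4}\ln k.$$
So, with probability tending to one, fewer than $k^{1/3}$ edges are ever marked.

We now use a classical fact [27, Ch. 5]. If $\eta\to0$ and $\eta^3k\to\infty$, then with probability tending to one the largest component of $G(k,(1+\eta)/k)$ has $(2/3+o(1))\eta^3k$ more edges than vertices. For $G_R$ this excess is $\Theta(\sqrt k)$. Hence $H_R$ contains a cycle with probability tending to one, which gives assumption (b). Theorem 3 proves the bound for both choices of $f$.

*Shortest paths.* The closed-walk problem is a shortest-path problem in an acyclic digraph with at most $k^3$ vertices. The vertices record the starting vertex, the current vertex and the number of steps taken. Give all the other arcs of the complete acyclic digraph the length $1/2$, so that they are unused for $W$ near $\mathbf 0$. A network for $\mathrm{sp}_{k'}$ with $k'\ge k^3$ therefore computes $f$ near $\mathbf 0$ after an affine substitution. Taking $k=\lfloor k'^{1/3}\rfloor$ finishes the proof. □

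*Proof of Theorem 6.* We may assume $L<d$. Put $b=\lfloor\sqrt s\rfloor\ge d^4$. Let $\mathrm{saw}_u$ be the $b$-fold iterate of $z\mapsto u-|2z-u|$. This is the sawtooth of [10] in homogeneous form. For $u>0$ and $0\le z\le u$,
$$\mathrm{saw}_u(z)=2^b\,\mathrm{dist}(z,\,2^{1-b}u\mathbb Z).$$
Define $\mathrm{fold}(x_1,\dots,x_m)=(\mathrm{saw}_{x_1}(x_2),\dots,\mathrm{saw}_{x_1}(x_m))$. Let $f$ apply $d-1$ folds to $\mathbf x\in\mathbb R^d$ and take the absolute value of the result. It has $O(bd^2)$ neurons with bounded fan-in and bounded integer weights, so it is an $s$-bit network for large $s$.

*Cells.* Take $\Sigma=\mathbb R^d$ and $Z_0=\{\mathbf 0\}$. Consider vectors
$$\mathbf r_j=(0,\dots,0,1,c_{j,j+1},\dots,c_{j,d}),\qquad c_{j,i}\in2^{1-b}\mathbb Z\cap[0,1),$$
with the $1$ in position $j$. Let
$$Z_t=\Big\{\sum_{j\le t}\tau_j\mathbf r_j\ \Big|\ \tau_j>0\text{ for }j\le t,\ \ \tau_{j+1}<2^{-b-1}\tau_j\text{ for }j<t\Big\},$$
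and let $\Sigma_{Z_t}$ be the span of $\mathbf r_1,\dots,\mathbf r_t$. These cells form a flag.

For a point of $Z_t$ with $t\ge1$, we have $x_1=\tau_1$, and each other $x_i$ exceeds $c_{1,i}\tau_1$ by an amount in $[0,2^{-b}\tau_1)$. So one fold maps the point to $2^b\sum_{2\le j\le t}\tau_j\mathbf r_j$, with the first coordinate dropped. Repeating this shows that $f=0$ on $Z_{d-1}$ and $f>0$ on $Z_d$. Since $f\ge0$, the cell $Z_{d-1}$ is singular for every choice of the $\mathbf r_j$.

If $\mathbf g\ne\mathbf 0$ is orthogonal to $\mathbf r_1,\dots,\mathbf r_t$, then $(g_{t+1},\dots,g_d)\ne\mathbf 0$ by triangularity. So $\mathbf g^T\mathbf r_{t+1}$ is a non-zero affine function of the free entries of $\mathbf r_{t+1}$. It vanishes for at most a fraction $2^{1-b}$ of their values.

*Counting ties.* Put $r=\lfloor\sqrt b\rfloor$, and suppose first that $(n+1)^{2r}<2^{b-1}$. If the leading layer has $T$ live ties, there are at most $(2T+1)^r\le(n+1)^{2r}$ signed sums of at most $r$ of their vectors. By a union bound, we can choose $\mathbf r_{t+1}$ so that no non-zero sum of this kind is orthogonal to $\Sigma_{Z_{t+1}}$.

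After the move of Lemma 8, each remaining tie therefore uses more than $r$ old ties, so at most $T/\sqrt b$ remain. Each layer loses all its ties within $1+\lfloor4\log(n+1)/\log b\rfloor$ moves of becoming the leading layer. A leading layer must still exist after $d-1$ moves, because $Z_{d-1}$ is singular. Hence $L\,(1+4\log(n+1)/\log b)\ge d$, that is,
$$n+1\ge b^{(d/L-1)/4}.$$

If instead $(n+1)^{2r}\ge2^{b-1}$, then $\log_2(n+1)\ge\sqrt b/4\ge(d/4)\log_2b$, because $b^{1/4}\ge\max\{d,\log_2b\}$ for large $b$. So the same bound holds. Finally, $b^{1/4}\ge s^{1/9}$ for large $s$. □
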